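# A Short Proof of the Kang–Gong Theorem on Compositional Functions, Neural Networks and Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Gong proved that neural networks of polynomial complexity approximate the optimal control of a system whose dynamics and cost are compositional, provided that the cost has a positive definite Hessian. We give a short, self-contained proof of this theorem and of the approximation theorem for compositional functions on which it rests. Each partially built network is compared directly with the exact solution, so no algebra of graphs and no theory of error propagation between algorithms are needed. The argument also lowers the exponent of $1/\epsilon$ in the complexity from at least $4r+5$ to $2r+2$, where $r$ bounds the ratio of dimension to smoothness at the nodes.

## 1 Introduction

Compositional structure is one explanation for the success of neural networks in high dimensions. Mhaskar [7] showed that $n$ neurons approximate a function of $d$ variables with $m$ bounded derivatives to within $O(n^{-m/d})$. Poggio et al. [9] applied this estimate to each node of a compositional function, so that the rate involves only the dimensions of the nodes. Kang and Gong [6] identified the features that control the constant, and carried the theory over to differential equations and optimal control.

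Their final theorem (Theorem 6 of the arXiv version, Theorem 6.2 of the journal version) approximates an optimal control to within $3\epsilon$ using

$$
n\le C\,(qV)^{\,r+1+r/r^{\mathbf f}}\;\epsilon^{-(4r+1+4r/r^{\mathbf f})} \tag{1}
$$

neurons. Here $q$ is the dimension of the control and $V$ is the number of nonlinear nodes in the dynamics $\mathbf f$ and the cost $\Psi$. The numbers $r^{\mathbf f}$ and $r^\Psi$ bound the ratio of dimension to smoothness at these nodes, and $r=\max\{r^{\mathbf f},r^\Psi\}$. ReLU networks for compositional functions are studied in [4, 10], and networks for flows in [1]. Grüne et al. [5] apply (1) to problems with stage costs and extend it to costs that are only convex. We know of no proof of (1) other than the original one. All references to [6] below are to its arXiv version.

This paper makes three contributions. 1) We prove (1) without quoting any approximation theorem. Along the way we prove Theorem 2 of [6] on compositional functions, including the estimate of Mhaskar that is quoted there. 2) We verify that every approximation is evaluated only on the set where its error bound holds, which is left implicit in [6]. 3) Under the same hypotheses, we obtain the stronger bound

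$$
n\le C\,q^{\,r+2}\,V^{\,r+1}\,\epsilon^{-(2r+2)}. \tag{2}
$$

## 2 Algorithm vs. solution: what should a network be compared with?

We keep the three constructions of [6]: replacement of nodes by shallow networks, Euler steps, and gradient steps with finite differences. The simplification is in the analysis.

In [6], each algorithm is first realized as a compositional function. The solution is compared with the exact algorithm, and the exact algorithm with its network copy. This takes induced graphs for sums, substitutions and compositions, five propositions on Lipschitz constants and errors, the global error theorem for the Euler method, and the contraction mapping theorem. At the end, four parameters are balanced against one another.

Here the exact algorithms never appear. Each induction hypothesis says that some network is close to a true state or to the true optimal control. This has two consequences.

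First, the true state lies in a known box. An affine map, which costs no neurons, therefore returns the network to the box and at most doubles its error. This is an affine substitute for the clipping used with ReLU networks [10, Lemma 2.5].

Second, optimization reduces to a statement about one step: a network with error $\epsilon$ can be improved by a fixed factor, using values of the cost that are accurate to order $\epsilon^2$. No errors accumulate, and the complexity is a geometric series. Both ingredients of this step are known in optimization. See [2] for the choice of the difference step and [3] for geometrically decreasing gradient errors.

Section 3 contains the definitions and the affine map. Sections 4, 5 and 6 treat functions, differential equations and optimal control, in that order.

## 3 Compositional functions and neural networks

### 3.1 Definitions and notations

The setting is that of [6].

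**Definition 1** (Compositional function). A compositional function $\mathbf f$ is given by a finite directed acyclic graph (DAG) whose nodes are arranged in layers, with every edge leading to a higher layer. The input nodes form layer $0$. The output nodes, which are the nodes without outward edges, form the last layer. Each node $v$ outside layer $0$ is a scalar function of the values on its $d_v$ inward edges. It is called *general* if it is not affine. The set of general nodes is $\mathcal V_G^{\mathbf f}$.

A *box* is a product of compact intervals. The Sobolev space $W^\infty_{m,d}$ on a cube in $\mathbb R^d$ has the norm $\|g\|_{W^\infty_{m,d}}=\sum_{|\alpha|\le m}\|\partial^\alpha g\|_{L^\infty}$.

**Assumption A1.** The domain of $\mathbf f$ is a box. Each node $v$ outside layer $0$ belongs to $W^\infty_{m_v,d_v}$ on $[-R_v,R_v]^{d_v}$ for some integer $m_v\ge1$. For every edge $(v,w)$, the range of $v$ lies in $(-R_w,R_w)$.

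**Definition 2** (Features). Fix $1\le p\le\infty$. Let $v$ be a node in a layer $i$ other than the last, and cut the graph after layer $i$. Regard the value of each node that has an edge across the cut as a free variable, ranging over the common domain of the nodes it feeds across the cut. The output is a function of these variables. Let $L_v$ be a Lipschitz constant of this function, in the $p$-norm, with respect to the variable of $v$. For an output node, put $L_v=1$.

The features of $\mathbf f$ are $|\mathcal V_G^{\mathbf f}|$ and positive numbers $r^{\mathbf f},\Lambda^{\mathbf f},L^{\mathbf f}_{max}$ such that, for all general nodes $v$,

$$
d_v/m_v\le r^{\mathbf f},\qquad \max\{R_v^{m_v},1\}\,\|v\|_{W^\infty_{m_v,d_v}}\le\Lambda^{\mathbf f},\qquad L_v\le L^{\mathbf f}_{max}.
$$

Fix an activation function $\sigma:\mathbb R\to\mathbb R$ that is $C^\infty$ near a point $b$, with $\sigma^{(j)}(b)\ne0$ for all $j\ge0$.

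**Definition 3** (Neural network). A network consists of finitely many ordered neurons. Each neuron applies $\sigma$ to an affine function of the inputs and of the earlier neurons. The output is an affine function of the inputs and the neurons. The *complexity* is the number of neurons. A *shallow network of width $n$* is a function $\sum_{j=1}^n a_j\sigma(\mathbf w_j^T\mathbf z+b_j)$.

As in [6], edges may skip layers and affine nodes are absorbed into the weights. Thus affine operations cost nothing, computed values can be reused, and complexities add under composition.

### 3.2 A property of ranges

**Proposition 1.** *Suppose that $\mathbf g$ takes values in a box $Q$ and that $\|\tilde{\mathbf g}-\mathbf g\|_\infty\le e$ at every point. Then there is an affine map $S$ such that $S\circ\tilde{\mathbf g}$ takes values in $Q$ and $\|S\circ\tilde{\mathbf g}-\mathbf g\|_\infty\le2e$ at every point.*

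*Proof.* Write $Q=\prod_i[a_i,b_i]$. In the $i$-th coordinate, let $S$ send $a_i-e$ to $a_i$ and $b_i+e$ to $b_i$. It moves both endpoints by $e$, so it moves every point between them by at most $e$. ◆

## 4 Neural network approximations of compositional functions

The next proposition is Mhaskar's theorem with an added condition on the range. The proof follows his strategy of polynomial approximation followed by divided differences in the weights [7, 8]. We include it so that the paper is self-contained.

**Proposition 2.** *Let $g:[-R,R]^d\to\mathbb R$ and $\Lambda>0$ satisfy $\max\{R^m,1\}\|g\|_{W^\infty_{m,d}}\le\Lambda$, where $m\ge1$. For every $n\ge1$ there is a shallow network $g^{NN}$ of width $n$ that maps the cube into the range of $g$ and satisfies $|g-g^{NN}|\le C\Lambda n^{-m/d}$ there. The constant $C$ depends only on $d$ and $m$.*

*Proof.* Let $N=\lfloor n^{1/d}\rfloor\ge n^{1/d}/2$ and $G(\boldsymbol\theta)=g(R\cos\theta_1,\dots,R\cos\theta_d)$. By the chain rule, the derivatives of $G$ of order $m-1$ are $C\Lambda$-Lipschitz.

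Fix a smooth function $\chi$ that is supported in $(-1,1)^d$, even in each variable, and equal to $1$ near $0$. Let $\omega$ be the Schwartz function with $\int\omega(\mathbf y)e^{i\boldsymbol\xi^T\mathbf y}d\mathbf y=\chi(\boldsymbol\xi)$. Its integral is $1$ and all its other moments vanish. By Taylor's formula,

$$
P(\boldsymbol\theta)=\int G(\boldsymbol\theta+\mathbf y/N)\,\omega(\mathbf y)\,d\mathbf y
\qquad\text{satisfies}\qquad |P-G|\le C\Lambda N^{-m}.
$$

The function $P$ is even in each variable, and its Fourier coefficients are $\hat G(\nu)\chi(\nu/N)$. It is therefore a polynomial in the variables $z_i=R\cos\theta_i$, of degree less than $N$ in each.

For $\alpha\in\{0,\dots,N-1\}^d$, we have, uniformly on the cube as $t\to0$,

$$
t^{-|\alpha|}\sum_{0\le\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom{\alpha}{\beta}\sigma(b+t\beta^T\mathbf z)\;\longrightarrow\;\sigma^{(|\alpha|)}(b)\,\mathbf z^\alpha .
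$$

Indeed, the left side is $\mathbf z^\alpha$ times an average of $\sigma^{(|\alpha|)}$ over points within $O(t)$ of $b$. Hence, for small $t$, a linear combination of the $N^d\le n$ neurons $\sigma(b+t\beta^T\mathbf z)$, $\beta\in\{0,\dots,N-1\}^d$, is within $\Lambda N^{-m}$ of $P$.

Finally, apply Proposition 1 with $Q$ equal to the range of $g$. The result is a linear combination of the same neurons, because the neuron with $\beta=0$ is a nonzero constant. Neurons with zero coefficients bring the width up to $n$. ◆

**Theorem 1** (Theorem 2 of [6]). *Let $\mathbf f$ satisfy A1, and let $n\ge1$. The general nodes can be replaced by shallow networks of width $n$ so that the resulting network $\mathbf f^{NN}$, whose complexity is $n|\mathcal V_G^{\mathbf f}|$, satisfies*

$$
\|\mathbf f(\mathbf x)-\mathbf f^{NN}(\mathbf x)\|_p\le C_1L^{\mathbf f}_{max}\Lambda^{\mathbf f}\,|\mathcal V_G^{\mathbf f}|\;n^{-1/r^{\mathbf f}}
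$$

*on the domain of $\mathbf f$. The constant $C_1$ depends only on the set of pairs $(d_v,m_v)$, $v\in\mathcal V_G^{\mathbf f}$.*

*Proof.* Replace the general nodes by the networks of Proposition 2, one at a time, in order of nondecreasing layer. No range is enlarged, so every node is always evaluated inside its domain.

When $v$ is replaced, no other value in its layer or below changes, and the layers above are still the original ones. By Definition 2, the output moves by at most

$$
L_v\sup|v-v^{NN}|\le C_1L^{\mathbf f}_{max}\Lambda^{\mathbf f}n^{-1/r^{\mathbf f}}.
$$

Sum over $v$. ◆

## 5 Ordinary differential equations

Consider the system

$$
\dot{\mathbf x}=\mathbf f(\mathbf x,\mathbf u),\qquad \mathbf x\in[-R,R]^d,\quad \mathbf u\in\mathbb R^q,\quad t\in[0,T], \tag{3}
$$

where $\mathbf f$ satisfies A1 and has $C^1$ nodes. The control is constant on each of $N_t$ intervals of equal length, and its values form a vector $U\in\mathbb R^{s}$, where $s=qN_t$.

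Let $D\subset\mathbb R^d$ and $\mathcal U\subset\mathbb R^s$ be compact. Suppose that for every initial state $\mathbf x\in D$ and every $U\in\mathcal U$ the solution exists on $[0,T]$, that is, it remains in the domain of $\mathbf f$. Write $\Phi(\mathbf x,U)$ for the terminal state. Let $A$ and $B$ bound $\|\mathbf f\|_\infty$ and the operator norm $\|\partial\mathbf f/\partial\mathbf x\|_\infty$, for all states in the cube and all control values that occur in $\mathcal U$.

**Theorem 2.** *Let $\mathbf f^{NN}$ be a network of complexity $n$ with $\|\mathbf f-\mathbf f^{NN}\|_\infty\le\delta$ on the domain of $\mathbf f$. Let $K$ be a positive multiple of $N_t$, and put $\tau=T/K$. Then there is a network $\Phi^{NN}$ of complexity $Kn$ such that*

$$
\|\Phi-\Phi^{NN}\|_\infty\le Te^{2BT}(\delta+AB\tau)\qquad\text{on }D\times\mathcal U. \tag{4}
$$

*Proof.* Let $\mathbf x_k$ be the exact state at time $k\tau$, regarded as a function of $(\mathbf x,U)$. Define

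$$
\eta_0=0,\qquad \eta_{k+1}=(1+2B\tau)\eta_k+\tau(\delta+AB\tau).
$$

We construct networks $\mathbf y_k$ of complexity $kn$ with $\|\mathbf y_k-\mathbf x_k\|_\infty\le\eta_k$, starting from $\mathbf y_0=\mathbf x$.

Given $\mathbf y_k$, Proposition 1 provides an affine map $S_k$ such that $S_k\mathbf y_k$ lies in the cube and within $2\eta_k$ of $\mathbf x_k$. Let $\mathbf u$ be the control value on $(k\tau,(k+1)\tau)$, and put

$$
\mathbf y_{k+1}=\mathbf y_k+\tau\,\mathbf f^{NN}(S_k\mathbf y_k,\mathbf u).
$$

This increment is within $\tau(\delta+2B\eta_k)$ of $\tau\mathbf f(\mathbf x_k,\mathbf u)$. The exact increment $\mathbf x_{k+1}-\mathbf x_k$ is within $AB\tau^2$ of the same vector, because the state moves by at most $A\tau$ during the step. This completes the induction.

Take $\Phi^{NN}=\mathbf y_K$. Then (4) follows from $\eta_K\le K\tau(1+2B\tau)^K(\delta+AB\tau)$. ◆

**Remark 1.** The maximum norm was needed only for Proposition 1. Suppose that the trajectories keep a distance $\rho>0$ from the boundary of the cube, and that the right side of (4) is at most $\rho$. Then each $\mathbf y_k$ is already in the cube, so $S_k$ can be the identity and the proof works in every $p$-norm. Some margin $\rho$ is always available. By the last condition in A1, the same DAG defines $\mathbf f$ on a slightly larger cube, with the same features and with an arbitrarily small change in $A$ and $B$.

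## 6 Optimal control

For the system (3), consider the cost

$$
J(\mathbf x,U)=\Psi(\Phi(\mathbf x,U)),
$$

where the domain of $\Psi$ contains all terminal states. Let $U^*(\mathbf x)$ be the minimizer of $J(\mathbf x,\cdot)$. As in [6], fix $U_0$ and $\gamma>0$ with $\|U^*(\mathbf x)-U_0\|_2\le\gamma$ for all $\mathbf x\in D$, and take

$$
\mathcal U=\{U\in\mathbb R^s:\ \|U-U_0\|_2\le2\gamma\}.
$$

Let $\mathcal N(e)$ be the least complexity of a network that is within $e$ of $J$ on $D\times\mathcal U$. The next theorem uses nothing about the structure of $J$.

**Theorem 3.** *Suppose that $J$ is $C^2$ in $U$, and that on $D\times\mathcal U$ the eigenvalues of its Hessian in $U$ lie in $[\lambda_{min},\lambda_{max}]$, where $\lambda_{min}>0$. Put*

$$
\kappa=\frac{\lambda_{min}}{\lambda_{max}},\qquad \epsilon_k=\gamma\Big(1-\frac\kappa2\Big)^k,\qquad e_k=\frac{\lambda_{max}\,\kappa^2\epsilon_k^2}{16\,s}.
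$$

*For every $k\ge0$ there is a network $U_k$ with $\|U_k-U^*\|_2\le\epsilon_k$ on $D$, whose complexity is at most*

$$
(s+1)\sum_{i<k}\mathcal N(e_i). \tag{5}
$$

*Proof.* For $k=0$, take the constant $U_0$. Given $U_k$, let $h=\kappa\epsilon_k/(2\sqrt s)$, so that $e_k=\lambda_{max}h^2/4$. Choose a network $J^{NN}$ of complexity $\mathcal N(e_k)$ that is within $e_k$ of $J$. With $\mathbf i_1,\dots,\mathbf i_s$ the coordinate vectors, define

$$
g_j=\frac{J^{NN}(\mathbf x,U_k+h\mathbf i_j)-J^{NN}(\mathbf x,U_k)}{h},\qquad U_{k+1}=U_k-\frac{\mathbf g}{\lambda_{max}}.
$$

This adds $s+1$ copies of $J^{NN}$.

All evaluation points lie in $\mathcal U$. For $k=0$ this holds because $h\le\gamma$. For $k\ge1$ their distance from $U^*(\mathbf x)$ is at most $\epsilon_k+h\le(1+\kappa/2)(1-\kappa/2)\gamma\le\gamma$. Taylor's formula therefore gives

$$
\Big|g_j-\frac{\partial J}{\partial U^{(j)}}(\mathbf x,U_k)\Big|\le\frac{\lambda_{max}h}{2}+\frac{2e_k}{h}=\lambda_{max}h,
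$$

where $U^{(j)}$ is the $j$-th coordinate of $U$.

The gradient vanishes at the interior minimizer $U^*$. Hence $\nabla_UJ(\mathbf x,U_k)=H(U_k-U^*)$, where $H$ is the average of the Hessian over the segment from $U^*$ to $U_k$. Since $\|I-H/\lambda_{max}\|_2\le1-\kappa$,

$$
\|U_{k+1}-U^*\|_2\le(1-\kappa)\epsilon_k+\sqrt s\,h=\epsilon_{k+1}.\qquad ◆
$$

We can now prove the main theorem.

**Theorem 4.** *Let $\mathbf f$ and $\Psi$ be compositional functions that satisfy A1 and have $C^2$ nodes. Suppose that the Hessian of $J$ in $U$ is positive definite on $D\times\mathcal U$. Put $r=\max\{r^{\mathbf f},r^\Psi\}$ and $V=|\mathcal V_G^{\mathbf f}|+|\mathcal V_G^\Psi|$. For every $\epsilon>0$ there is a network $U^{*NN}$ with*

$$
\|U^{*NN}(\mathbf x)-U^*(\mathbf x)\|_2\le\epsilon,\qquad\mathbf x\in D,
$$

*whose complexity satisfies both (2) and (1).*

**Remark 2.** The constants in the theorem and its proof depend only on the following quantities:

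- $T$, $N_t$ and $\gamma$;
- the pairs $(d_v,m_v)$ and the features $r$, $\Lambda$, $L_{max}$ of $\mathbf f$ and of $\Psi$;
- $A$, $B$ and the Lipschitz constant of $\Psi$ in the maximum norm;
- the eigenvalue bounds $\lambda_{min}$ and $\lambda_{max}$.

There is no further dependence on $d$, $q$, $V$ or $\epsilon$. The restriction $T/N_t\le2$ of [6] is not needed.

*Proof of Theorem 4.* By smooth dependence of solutions on parameters, $J$ is $C^2$. By compactness, the eigenvalue bounds of Theorem 3 exist. Also $V\ge1$, since otherwise $J$ would be affine in $U$.

Let $\ell\ge1$ be an integer. Theorem 1 with width $\lceil\ell^r\rceil\le2\ell^r$ gives $\mathbf f^{NN}$ and $\Psi^{NN}$ with errors at most $CV/\ell$ in the maximum norm, because $\|\cdot\|_\infty\le\|\cdot\|_p$. Theorem 2 with $K=N_t\ell$ then gives $\Phi^{NN}$ with error at most $CV/\ell$. Let $S$ be the map of Proposition 1 that brings $\Phi^{NN}$ into the domain of $\Psi$. Since $\Psi$ is Lipschitz, the network $\Psi^{NN}\circ S\circ\Phi^{NN}$ is within $C_2V/\ell$ of $J$ for some constant $C_2>0$. It has at most $2N_tV\ell^{r+1}$ neurons. Taking $\ell=\lceil C_2V/e\rceil$, we obtain

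$$
\mathcal N(e)\le C\,(V/e)^{r+1},\qquad 0<e\le\lambda_{max}\gamma^2. \tag{6}
$$

If $\epsilon\ge\gamma$, the constant $U_0$ serves as $U^{*NN}$ and has no neurons. Otherwise, let $k$ be the first index with $\epsilon_k\le\epsilon$, and take $U^{*NN}=U_k$ from Theorem 3. By (5) and (6), its complexity satisfies

$$
n\le C(s+1)(sV)^{r+1}\sum_{i<k}\epsilon_i^{-(2r+2)}\le C(s+1)(sV)^{r+1}\,\frac2\kappa\,\epsilon^{-(2r+2)}.
$$

The second inequality holds because $\epsilon_{k-1}>\epsilon$ and the terms, read backwards, decrease with ratio at most $1-\kappa/2$. Since $s=qN_t$, this is (2).

Finally, $r/r^{\mathbf f}\ge1$, so the exponents of $q$, $V$ and $1/\epsilon$ in (1) are at least those in (2). As $q$, $V$ and $\gamma/\epsilon$ are all at least $1$, (2) implies (1). ◆

**Remark 3.** The proof in [6] measures states in the Euclidean norm. Here too, $A$, $B$ and the Lipschitz constant of $\Psi$ may be measured in any $p$-norm. Enlarge the domains of $\mathbf f$ and $\Psi$ by a margin $\rho$ as in Remark 1, and omit the maps $S_k$ and $S$. Then (6) holds with the $p$-norm constants for all $e$ up to a threshold $e_*>0$ that depends on $\rho$. Each of the finitely many terms of (5) with $e_i>e_*$ is at most $\mathcal N(e_*)$, so their total is bounded independently of $\epsilon$. Hence (1) and (2) hold with the $p$-norm constants for all small $\epsilon$, and for all $\epsilon$ if $C$ may also depend on $\rho$.

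**Example 1.** If $r^{\mathbf f}=r^\Psi=1$, the bound (1) is $Cq^3V^3\epsilon^{-9}$, while (2) is $Cq^3V^2\epsilon^{-4}$.

## 7 Conclusions

Once single nodes have been approximated, the theorem of Kang and Gong follows from three short inductions: over the nodes, over the time steps, and over the levels of accuracy. Comparing each network with the exact solution removes the intermediate algorithms from the analysis and gives a smaller complexity.

Several questions remain. As in [6], only neurons are counted, and the difference quotients produce large weights. What can be achieved with bounded weights? One factor $\epsilon^{-2}$ in (2) is due to the Euler method. Can it be reduced without bounds on higher derivatives of $\mathbf f$? We do not claim that the exponents in (2) are optimal.

## References

[1] P. Beneventano, P. Cheridito, A. Jentzen and P. von Wurstemberger, High-dimensional approximation spaces of artificial neural networks and applications to partial differential equations, arXiv:2012.04326.

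[2] A. S. Berahas, R. H. Byrd and J. Nocedal, Derivative-free optimization of noisy functions via quasi-Newton methods, *SIAM J. Optim.* 29 (2019); arXiv:1803.10173.

[3] M. P. Friedlander and M. Schmidt, Hybrid deterministic-stochastic methods for data fitting, *SIAM J. Sci. Comput.* 34 (2012), A1380–A1405.

[4] Q. Gong, W. Kang and F. Fahroo, Approximation of compositional functions with ReLU neural networks, *Systems Control Lett.* 175 (2023).

[5] L. Grüne, K. Kleinberg, T. Kruse and M. Sperl, Convexity and strict convexity for compositional neural networks in high-dimensional optimal control, arXiv:2511.05339.

[6] W. Kang and Q. Gong, Neural network approximations of compositional functions with applications to dynamical systems, arXiv:2012.01698. Journal version: Feedforward neural networks and compositional functions with applications to dynamical systems, *SIAM J. Control Optim.* 60 (2022), 786–813.

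[7] H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, *Neural Comput.* 8 (1996), 164–177.

[8] A. Pinkus, Approximation theory of the MLP model in neural networks, *Acta Numer.* 8 (1999), 143–195.

[9] T. Poggio, H. Mhaskar, L. Rosasco, B. Miranda and Q. Liao, Why and when can deep – but not shallow – networks avoid the curse of dimensionality: a review, *Int. J. Autom. Comput.* 14 (2017); arXiv:1611.00740.

[10] A. Riekert, Deep neural network approximation of composite functions without the curse of dimensionality, arXiv:2304.05790.
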